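# EVALUATION BOUNDS FOR RESCALED SECANT METHODS WITH APPROXIMATE ELEMENT OR SPARSITY STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function evaluations are needed to exploit a structure that the Jacobian has only approximately. The Jacobian $H$ at the solution is symmetric and positive definite, with known rough spectral bounds. Either $H$ or $H^{-1}$ is within a factor $\kappa_*$ of an unknown sum of semidefinite matrices on given, arbitrarily overlapping elements of size $w$. Near the solution, a randomized secant method finds a scaling with condition number at most $(1+\varepsilon)\kappa_*$. For fixed $\varepsilon$ it uses $O(w\sqrt{\kappa_*})$ evaluations, up to logarithmic factors. Only evaluations are counted, and the scaling is generally dense. When the structure concerns $H$ and $w\ge3$, order $w\sqrt{\kappa_*}$ evaluations can be necessary just to solve one linear system. We also treat polynomially conditioned linear systems within a factor two of a matrix with a given sparsity pattern. For every pattern of sufficiently large treewidth $t$, their cost lies between the orders $t^{1/10}$ and $t\log^9 n$. For planar patterns it is at least of order $t$.

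**1. Introduction.** We are concerned with the equation

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

when values of $F$ are expensive and derivatives are unavailable. Secant methods obtain derivative information from pairs $s$ and $y=F(x+s)-F(x)$. They often supplement it with a model of the Jacobian, such as a band structure or a finite element assembly.

Dennis and Walker [9] analyzed such methods without requiring the model to be correct. Their least-change methods converge asymptotically at least as fast as their bound for the stationary iteration

$$x_{k+1}=x_k-B^{-1}F(x_k) \tag{1.2}$$

in which $B$ is the projection of the Jacobian onto the model. This leaves three difficulties. The projection need not be the best $B$ in the model. Their condition (3.6) asks for vectors $y$ that follow the action of the projection, which differences of $F$ generally do not supply. Finally, their theory of iteratively rescaled methods needs an invariance property which, as they point out, fails for sparse matrices.

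We therefore ask how many values of $F$ it takes to do as well as the *best* matrix in the model. We write $|\cdot|$ for the Euclidean vector and operator norms, $|x|_H=(x^THx)^{1/2}$, and $\preceq$ for the semidefinite order. Constants denoted by $c$, $C$ or $O(\cdot)$ are absolute, and $n\ge3$.

*The hypothesis on $F$.* The function $F$ is differentiable near a zero $x_*$, and $H=F'(x_*)$ is symmetric. A number $\kappa_0$ with $I\preceq H\preceq\kappa_0I$ is known. For some $\gamma\ge0$ and $\alpha\in(0,1]$, we have $|F'(x)-H|\le\gamma|x-x_*|^\alpha$ near $x_*$.

Our models are built from known matrices $E_1,\dots,E_N$, called *elements*. Each has $n$ columns and at most $w$ rows, and its rows are linearly independent. Set

$$\mathcal K=\Big\{\sum_{j=1}^N E_j^TD_jE_j:\ D_j\succeq0\Big\},$$

and suppose that $\mathcal K$ has a positive-definite member. In the *direct form*, $\mathcal B$ is the set of positive-definite members of $\mathcal K$. In the *inverse form*, $\mathcal B$ is the set of their inverses. Define

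$$\kappa_*=\inf\{\kappa:\ B\preceq H\preceq\kappa B\text{ for some }B\in\mathcal B\},\qquad r_*=\frac{\kappa_*-1}{\kappa_*+1}.$$

Then $r_*$ is the infimum over $\mathcal B$ of the spectral radius of $I-B^{-1}H$. It is the best rate that the model offers in (1.2). Neither $\kappa_*$ nor a good $B$ is assumed known.

The direct form includes finite element matrices. It includes the Hessians of partially separable functions with convex elements, although, unlike the partitioned updates of Griewank and Toint [12], we have no element gradients. Taking all pairs of coordinates as elements gives $w=2$ and covers the positive-definite diagonally dominant matrices and Stieltjes matrices [4], with no knowledge of their patterns. A semidefinite computed part, such as the Gauss–Newton matrix in [9], is covered by adding its eigenvectors as one-row elements. The inverse form includes additive Schwarz preconditioners with unknown local solvers.

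Our main result, Theorem 3.2, produces a positive-definite $W$ with $W\preceq H\preceq(1+\varepsilon)\kappa_*W$. With probability at least $1-\beta$ it does so in

$$O\big(w\sqrt{\kappa_*}\;\ell^{9}\varepsilon^{-10}\big),\qquad \ell=\log\frac{(n+N)\kappa_0}{\varepsilon\beta}, \tag{1.3}$$

evaluations. The dimension, the number of elements and the original conditioning enter only through $\ell$. For small elements, the cost is within logarithmic factors of the bound for one Chebyshev solve with the best $B$ given in advance.

The closest earlier work is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [15]. For nonnegative combinations of given semidefinite matrices, which the case $w=1$ covers, their method uses $\kappa_*^2$ matrix-vector products up to logarithms. For diagonal matrices it uses $\kappa_*^{3/2}$. They raise the question of reaching $\sqrt{\kappa_*}$. Bound (1.3) reaches it for arbitrary elements, when cost is measured in products.

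In two other respects their result is stronger: their output lies in the model, and their arithmetic cost is nearly linear in their applications. Our $W$ is an iterated geometric mean of members of $\mathcal B$. It is block diagonal for disjoint coordinate blocks, but generally dense when elements overlap. We assume exact arithmetic and exact solution of convex subproblems, and we make no claim of practical efficiency.

Kunstner, Portella, Schmidt and Harvey [16] compete globally with the best diagonal scaling, at the cost of a factor of order $\sqrt n$. In the Frobenius norm, Amsel et al. approximate from a $q$-dimensional family with about $\sqrt q$ products [1], and from a sparsity pattern with a number of products proportional to the largest row count [2]. Theorem 4.3 shows that no bound of the latter kind holds for scalings. A matrix with exactly the five-point pattern on a square grid is determined by five products, using the column grouping of Curtis, Powell and Reid [7]. If $H$ is only within a factor $1+1/n$ of such a matrix, then solving a system can require order $\sqrt n$ products.

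In § 2 we fit a member of $\mathcal K$ to two Gaussian distributions from very few samples. This is the main new step, and it is what permits overlap. In § 3 we use these fits in a rescaled update and prove (1.3). In § 4 we prove lower bounds and show that treewidth governs the value of approximate sparsity. An appendix contains the estimate for random systems on which the lower bounds rest.

**2. Fitting an element matrix to sample vectors.** Let $S$ and $Y$ be unknown positive-definite matrices. We wish to minimize

$$\operatorname{tr}(SB)\operatorname{tr}(YB^{-1}) \tag{2.1}$$

over the positive-definite $B\in\mathcal K$, using random vectors $s$ and $y$ with covariances $S$ and $Y$. Up to the scale of $B$, this amounts to minimizing the mean of $s^TBs+y^TB^{-1}y$, the fitting criterion of X.-L. Li [18].

Fix $\delta,\beta_0\in(0,1)$, and let

$$m=\Big\lceil36\,\delta^{-2}\big(\sqrt w+\sqrt{2\log(2N/\beta_0)}\big)^2\Big\rceil. \tag{2.2}$$

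A *batch for $Y$* consists of vectors $y_i=J(g_i+e_i)$, $i=1,\dots,m$. Here $JJ^T=Y$, the $g_i$ are fresh independent standard Gaussian vectors, and the errors are arbitrary subject to $|e_i|\le\delta/6$. We write $\hat Y=m^{-1}\sum_i y_iy_i^T$.

LEMMA 2.1. *Let at most $N$ matrices $T_j$, each with at most $w$ rows, be fixed before the batch is drawn. On an event of probability at least $1-\beta_0$ that depends only on the $g_i$,*

$$(1-\delta)T_jYT_j^T\preceq T_j\hat YT_j^T\preceq(1+\delta)T_jYT_j^T\quad\text{for all }j.$$

*Proof.* Let the rows of $U$ be an orthonormal basis of the row space of $T_jJ$. Then $U[g_1,\dots,g_m]$ is a standard Gaussian matrix with at most $w$ rows. Its singular values are within $\sqrt w+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$ [8, Thm. II.13]. By (2.2), they are within $\delta\sqrt m/6$ of $\sqrt m$, except with probability at most $\beta_0/N$. The errors move them by at most $\delta\sqrt m/6$. Since $(1\pm\delta/3)^2\in[1-\delta,1+\delta]$, a union bound completes the proof.

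The lemma controls $\operatorname{tr}(SB)$ for all $B\in\mathcal K$ at once, because this trace is a sum over elements. It gives no such control of $\operatorname{tr}(YB^{-1})$, since $B^{-1}$ is not a sum over elements and $\hat Y$ may have rank far below $n$. We use it instead at a single unknown point, the exact minimizer. This shows that the computed minimizer lacks only a small part of the exact one. That part may be essential, so we look for it with a new batch and a smaller budget, and then repeat. Shrinking a search region in stages is familiar in stochastic convex optimization [11]. Here monotonicity ensures that the stages lose nothing in the objective.

Let $\nu\ge3$ be the total number of rows of the elements, and let $0<\theta\le1/10$. Set

$$\rho=1+\frac{\theta}{\log\nu},\qquad \delta=\frac{\theta^2(\rho-1)}8, \tag{2.3}$$

and let $R$ be the least integer with $\nu\theta^R\le\theta$. We use the Schatten norm $\|\cdot\|_\rho$, which is the $\ell_\rho$ norm of the singular values. For $1<\rho\le2$, Ball, Carlen and Lieb [3] proved that

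$$\Big\|\frac{X+X'}2\Big\|_\rho^2+(\rho-1)\Big\|\frac{X-X'}2\Big\|_\rho^2\le\frac{\|X\|_\rho^2+\|X'\|_\rho^2}2. \tag{2.4}$$

*The fitting procedure.* Draw a batch for $S$ and set $U_j=(E_j\hat SE_j^T)^{-1/2}E_j$. For block-diagonal $D=\operatorname{diag}(D_1,\dots,D_N)\succeq0$ of order $\nu$, write $B(D)=\sum_jU_j^TD_jU_j$. These matrices make up $\mathcal K$.

Start from $D^{(0)}=(\theta/\nu)I$. For $k=0,\dots,R-1$, draw a new batch for $Y$, let $\hat\Delta_k$ solve the convex problem

$$\min\Big\{\operatorname{tr}\big(\hat Y\,B(D^{(k)}+\Delta)^{-1}\big):\ \Delta\succeq0\text{ block diagonal},\ \|\Delta\|_\rho\le\theta^k\Big\}, \tag{2.5}$$

and set $D^{(k+1)}=D^{(k)}+\hat\Delta_k$. Return $B=B(\bar D)$, where $\bar D=D^{(R)}+\theta^RI$. All inverses in (2.5) exist, because $B(D^{(0)})$ is positive definite.

THEOREM 2.2. *With probability at least $1-(R+1)\beta_0$, the value of* (2.1) *at the returned matrix is at most $e^{6\theta}$ times its infimum over the positive-definite members of $\mathcal K$.*

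*Proof.* We apply Lemma 2.1 once to each batch and suppose that all $R+1$ events occur. The first application, with $T_j=E_j$, gives

$$\frac{\operatorname{tr}D}{1+\delta}\le\operatorname{tr}(SB(D))\le\frac{\operatorname{tr}D}{1-\delta}\quad\text{for all }D\succeq0. \tag{2.6}$$

Let $L(D)=\operatorname{tr}(YB(D)^{-1})$. This function is convex and nonincreasing in the semidefinite order. For $0\le k\le R$, let $\Delta_k$ solve (2.5) with $Y$ in place of $\hat Y$, and set $V_k=L(D^{(k)}+\Delta_k)$. We claim that

$$\|\Delta_k-\hat\Delta_k\|_\rho\le\theta^{k+1},\qquad k<R. \tag{2.7}$$

Put $T_j=U_jB(D^{(k)}+\Delta_k)^{-1}$. These matrices are determined before the batch used in (2.5) is drawn. At $\Delta_k$, the negative gradients of the exact and sampled objectives are

$$G=\operatorname{diag}(T_jYT_j^T),\qquad \hat G=\operatorname{diag}(T_j\hat YT_j^T).$$

The matrix $G$ is semidefinite and nonzero. By Lemma 2.1, $(1-\delta)G\preceq\hat G\preceq(1+\delta)G$.

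First-order optimality says that $\Delta_k$ maximizes $\operatorname{tr}(G\Delta)$ over the feasible set. Let $\rho'$ be the conjugate exponent of $\rho$. Testing with a multiple of $G^{\rho'-1}$ gives

$$\operatorname{tr}(G\Delta_k)=\theta^k\|G\|_{\rho'}.$$

The sampled objective is convex and is no larger at $\hat\Delta_k$ than at $\Delta_k$. Hence $\operatorname{tr}(\hat G\hat\Delta_k)\ge\operatorname{tr}(\hat G\Delta_k)$. Both increments are semidefinite, so

$$\operatorname{tr}(G\hat\Delta_k)\ge\frac{1-\delta}{1+\delta}\operatorname{tr}(G\Delta_k)\ge(1-2\delta)\theta^k\|G\|_{\rho'}.$$

Hölder's inequality now gives $\|(\Delta_k+\hat\Delta_k)/2\|_\rho\ge(1-\delta)\theta^k$. By (2.4) and (2.3),

$$\|\Delta_k-\hat\Delta_k\|_\rho^2\le\frac{8\delta}{\rho-1}\,\theta^{2k}=\theta^{2k+2},$$

which is (2.7).

Let $\Delta'$ be the positive part of the symmetric matrix $\Delta_k-\hat\Delta_k$. It is block diagonal, and by (2.7) it is feasible at stage $k+1$. Moreover, $D^{(k+1)}+\Delta'\succeq D^{(k)}+\Delta_k$. Therefore $V_{k+1}\le V_k$. Since $\Delta_R\preceq\theta^RI$, we obtain

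$$L(\bar D)\le V_R\le V_0. \tag{2.8}$$

Let $B'=B(D')$ be any positive-definite member of $\mathcal K$. As (2.1) is invariant under scaling, we may assume that $\operatorname{tr}D'=1$. Then $D'$ is feasible at stage $0$, and (2.6) gives

$$V_0\le L(D')\le(1+\delta)\operatorname{tr}(SB')\operatorname{tr}(YB'^{-1}). \tag{2.9}$$

Finally, $\operatorname{tr}\hat\Delta_k\le\nu^{1-1/\rho}\theta^k\le e^\theta\theta^k$, so

$$\operatorname{tr}\bar D\le\theta+\frac{e^\theta}{1-\theta}+\theta\le1+5\theta.$$

Together with (2.6), (2.8) and (2.9), this proves the assertion with the factor $(1+5\theta)(1+\delta)/(1-\delta)\le e^{6\theta}$.

No bound on the conditioning of $S$, $Y$ or the elements was needed. Replacing $B$ by $B^{-1}$ in (2.1) interchanges $S$ and $Y$. The procedure therefore minimizes (2.1) over $\mathcal B$, to within $e^{6\theta}$, in the inverse form as well.

**3. A rescaled secant update method.** We now choose $S$ and $Y$ to emphasize the directions in which the current scaling $W$ is worst. For $\lambda\ge0$ and an even integer $p\ge2$, set

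$$A=W^{-1/2}HW^{-1/2},\qquad Z=W^{1/2}(H+\lambda I)^{-1}W^{1/2},$$

$$\Phi(W,\lambda)=\frac1p\log\big(\operatorname{tr}A^p\cdot\operatorname{tr}Z^p\big).$$

Then

$$H\preceq|A|\,W,\qquad W\preceq|Z|\,(H+\lambda I),\qquad |A|\,|Z|\le e^{\Phi(W,\lambda)}. \tag{3.1}$$

Trace powers are a standard substitute for extreme eigenvalues; see [21] for a related smoothing of the condition number. A continuation in a decreasing shift is used in [15]. We shift only one of the two factors, so that the same member of $\mathcal B$ serves for comparison at every $\lambda$.

The covariances to be fitted are

$$Y=W^{1/2}A^pW^{1/2},\qquad S=W^{-1/2}Z^pW^{-1/2}. \tag{3.2}$$

Given a fitted $B$, the update is

$$W_+=W^{1/2}\hat B^{1/p}W^{1/2},\qquad \hat B=W^{-1/2}BW^{-1/2}. \tag{3.3}$$

This is a weighted geometric mean of $W$ and $B$. See [19] for structured preconditioning in the associated geometry.

LEMMA 3.1. *Let $S$ and $Y$ be given by* (3.2), *and let $B$ minimize* (2.1) *over $\mathcal B$ to within a factor $e^{6\theta}$. If $n^{2/p}\le e^\theta$ and $\lambda_+=e^{-\theta/p}\lambda$, then*

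$$\Phi(W_+,\lambda_+)\le\Big(1-\frac1p\Big)\Phi(W,\lambda)+\frac1p(\log\kappa_*+8\theta).$$

*Proof.* The Lieb–Thirring inequality [20] states that $\operatorname{tr}[(XX')^p]\le\operatorname{tr}(X^pX'^p)$ for positive-definite $X,X'$ and integers $p\ge1$. The matrices $W_+^{-1}H$ and $(H+\lambda I)^{-1}W_+$ are similar to $\hat B^{-1/p}A$ and $Z\hat B^{1/p}$, respectively. Hence

$$e^{p\Phi(W_+,\lambda)}\le\operatorname{tr}(A^p\hat B^{-1})\operatorname{tr}(Z^p\hat B)=\operatorname{tr}(YB^{-1})\operatorname{tr}(SB).$$

Suppose that $B'\in\mathcal B$ and $B'\preceq H\preceq\kappa B'$. Then $\hat B'=W^{-1/2}B'W^{-1/2}$ satisfies $\hat B'^{-1}\preceq\kappa A^{-1}$ and $\hat B'\preceq Z^{-1}$. By Hölder's inequality, the value of (2.1) at $B'$ is at most

$$\kappa\operatorname{tr}A^{p-1}\operatorname{tr}Z^{p-1}\le\kappa\,n^{2/p}e^{(p-1)\Phi(W,\lambda)}.$$

Letting $\kappa$ decrease to $\kappa_*$, we find that

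$$p\Phi(W_+,\lambda)\le(p-1)\Phi(W,\lambda)+\log\kappa_*+7\theta.$$

Since $(H+\lambda_+I)^{-1}\preceq e^{\theta/p}(H+\lambda I)^{-1}$, changing the shift adds at most $\theta$ to the left side. This proves the lemma.

We first state the main theorem for inexact products with $H$. Differences of $F$ will supply such products.

THEOREM 3.2. *Let $H$ be symmetric with $I\preceq H\preceq\kappa_0I$, where $\kappa_0$ is known. Let $\mathcal B$ have the direct or the inverse form, and let $0<\varepsilon\le1$ and $0<\beta\le1/2$. There are a number $\omega_0>0$, depending only on $n,N,w,\kappa_0,\varepsilon,\beta$, and a randomized method with the following property. Suppose that each requested product $Hv$ is returned with error at most $\omega_0|v|$. Then, with probability at least $1-\beta$, the method stops within the number* (1.3) *of products and returns $W$ and $\hat\kappa$ such that*

$$W\preceq H\preceq\hat\kappa W,\qquad \hat\kappa\le(1+\varepsilon)\kappa_*.$$

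*The matrix $W$ need not belong to $\mathcal B$.*

*Proof.* Add the $n$ coordinate rows to the elements. This cannot increase $\kappa_*$, and it ensures that $N\ge n$ and $\kappa_*\le\kappa_0$. Let $\theta=\varepsilon/20$, and let $p$ be the least even integer with $p\ge2\theta^{-1}\log(4n)$.

Start with $W_0=I$ and $\lambda_0=\kappa_0$. At step $k$, apply the fitting procedure to (3.2), obtain $W_{k+1}$ from (3.3), and set $\lambda_{k+1}=e^{-\theta/p}\lambda_k$. Stop when $\lambda_k\le\theta$. There are $O(\ell^2\varepsilon^{-2})$ steps, and each will use $O(\ell)$ batches.

Let $\beta_0$ be $\beta/2$ divided by the total number of batches. By (2.2) and (2.3), $m=O(w\ell^3\varepsilon^{-6})$. By Markov's inequality, there is a number $g_{\max}$ with $\log g_{\max}=O(\ell)$ that bounds the norms of all the Gaussian vectors, except with probability at most $\beta/2$. We work on the event that this bound and all applications of Lemma 2.1 succeed. Its probability is at least $1-\beta$.

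We prove by induction that

$$\Phi(W_k,\lambda_k)\le\log\kappa_*+8\theta. \tag{3.4}$$

Initially $\Phi\le(2/p)\log n\le\theta$. By Theorem 2.2 and Lemma 3.1, it suffices to show that batches can be generated whenever (3.4) holds. Drop the index $k$. From (3.1) and (3.4) we have $|A||Z|\le2\kappa_*$. Since $\lambda\le\kappa_0$, it follows from (3.1) that the condition number of $W$ is at most $4\kappa_0^2$. Those of $A$ and $Z$ are therefore at most $4\kappa_0^3$.

The exact samples are $W^{1/2}A^{p/2}g$ and $W^{-1/2}Z^{p/2}g$. Suppose that $H$ and $(H+\lambda I)^{-1}$ can be applied to any $v$ with error at most $\sigma|v|$. We have $|W^{-1}|\le|A|$ and $|W|\le2\kappa_0|Z|$. Thus products with $A$ and $Z$ have errors at most $2\kappa_0\sigma|A||v|$ and $2\kappa_0\sigma|Z||v|$. The computed samples then have the form $J(g+e)$ with

$$|e|\le\big[(1+2\kappa_0\sigma)^{p/2}-1\big](4\kappa_0^3)^{p/2}g_{\max}.$$

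Fix $\sigma$, with $\log(1/\sigma)=O(p\ell)$, so that this is at most $\delta/6$. If $\omega_0\le\sigma$, batches for $Y$ are available at once.

To apply $(H+\lambda I)^{-1}$, first draw one batch for $Y$ and compute

$$\mu=\Big(\frac2m\sum_i|W^{-1/2}y_i|^2\Big)^{1/p}.$$

Lemma 2.1, applied to the rows of $W^{-1/2}$, gives $\operatorname{tr}A^p\le\mu^p\le4\operatorname{tr}A^p$. Hence

$$|A|\le\mu\le e^{\theta/2}|A|. \tag{3.5}$$

By (3.1), the known matrix $M=\mu W+\lambda I$ satisfies

$$H+\lambda I\preceq M\preceq(\mu|Z|+1)(H+\lambda I)\preceq4\kappa_*(H+\lambda I).$$

Given $v$, try $K=2,4,8,\dots$ in turn. For each $K$, run $O(\sqrt K\log(\kappa_0/\sigma))$ steps of the Chebyshev iteration for the interval $[1/K,1]$, preconditioned by $M$. Accept the result if its computed residual has norm at most $\sigma|v|/2$. With exact products, the residual is at most $\sigma|v|/4$ as soon as $K\ge4\kappa_*$.

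For $K\le8\kappa_0$, each run is a linear recursion whose length and coefficients are bounded in terms of $\kappa_0$ and $\sigma$, because $|M^{-1}|\le1$ and $|H+\lambda I|\le2\kappa_0$. We can therefore fix $\omega_0\le\sigma$ so that inexact products change both the true and the computed residual by at most $\sigma|v|/4$. A result is then accepted with $K\le8\kappa_*$, and its true residual is at most $\sigma|v|$. Since $H+\lambda I\succeq I$, so is its error. This supplies batches for $S$ and completes the induction.

Each solve uses $O(\sqrt{\kappa_*}\,p\ell)$ products, so each sample uses $O(\sqrt{\kappa_*}\,\ell^3\varepsilon^{-2})$. Multiplying by $m$ and by the $O(\ell^3\varepsilon^{-2})$ batches gives (1.3).

At termination, compute $\mu$ as in (3.5). In the same way, a batch for $S$ and the rows of $W_k^{1/2}$ give $\mu'$ with $|Z|\le\mu'\le e^{\theta/2}|Z|$. As $H+\lambda_kI\preceq e^\theta H$, the choices

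$$W=\frac{W_k}{e^\theta\mu'},\qquad \hat\kappa=e^\theta\mu\mu'$$

satisfy $W\preceq H\preceq\hat\kappa W$. By (3.4), $\hat\kappa\le e^{10\theta}\kappa_*\le(1+\varepsilon)\kappa_*$, and the proof is complete.

For the nonlinear problem, fix a point $x_0$ and a difference length $h>0$, and replace each product $Hv$, $v\ne0$, by

$$\frac{|v|}{h}\Big[F\Big(x_0+h\frac v{|v|}\Big)-F(x_0)\Big]. \tag{3.6}$$

THEOREM 3.3. *Let $F$ satisfy the hypothesis of* § 1, *and let $\mathcal B,\varepsilon,\beta$ be as in Theorem* 3.2. *There is an $a>0$ such that, if $|x_0-x_*|\le a$ and $h\le a$, the conclusion of Theorem* 3.2 *holds with the differences* (3.6). *On the same event the following are true.*

(i) *The iteration* (1.2) *with $B=\frac12(1+\hat\kappa)W$ satisfies*

$$|x_{k+1}-x_*|_H\le\Big(1-\frac{1-r_*}{1+2\varepsilon}\Big)|x_k-x_*|_H,\qquad k\ge0.$$

(ii) *For every $\tau\in(0,1/2]$, a further $O(\sqrt{\kappa_*}\log(1/\tau))$ evaluations give an $x$ with $|x-x_*|_H\le\tau|x_0-x_*|_H$.*

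*Proof.* Let $\omega=\gamma(2\sqrt{\kappa_0}\,a)^\alpha$. For small $a$, the mean value inequality gives

$$|F(x')-F(x)-H(x'-x)|\le\omega|x'-x|$$

in the ball of radius $2\sqrt{\kappa_0}\,a$ about $x_*$. This ball contains the points in (3.6), and every $x$ with $|x-x_*|_H\le|x_0-x_*|_H$. Choose $a$ so that $\omega\le\omega_0$. Then Theorem 3.2 applies.

The matrix $B^{-1}H$ is self-adjoint in the $H$ inner product. Its eigenvalues are within $(\hat\kappa-1)/(\hat\kappa+1)$ of $1$, and this number is at most $1-(1-r_*)/(1+\varepsilon)$. Also $|B^{-1}v|_H\le2|v|$, so the nonlinear remainder adds at most $2\omega$ to the contraction factor. This proves (i) for small $a$.

For (ii), at a current point $x$ apply $O(\sqrt{\hat\kappa})$ Chebyshev steps, preconditioned by $W$, to $Hd=-F(x)$. Use (3.6) for the products. If $F$ were affine, replacing $x$ by $x+d$ would divide the $H$-norm of the error by at least four. Since $|W^{-1}|\le\hat\kappa\le2\kappa_0$, the perturbation is at most $\omega|x-x_*|_H$ times a constant depending only on $\kappa_0$. For small $a$, each such cycle therefore halves the error. This proves (ii).

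We end the section with sparse matrices. A symmetric matrix has *pattern* $G$ if its nonzero off-diagonal entries correspond to edges of the graph $G$. The *treewidth* of $G$ is the least $t$ for which some elimination ordering gives at most $t$ off-diagonal entries in each column of the symbolic Cholesky factor. It is at most the half-bandwidth.

THEOREM 3.4. *Let $G$ have $n$ vertices and treewidth $t$. Theorems* 3.2 *and* 3.3 *hold, with $w=t+1$ and $N=n$, when $\mathcal B$ is the set of positive-definite matrices with pattern $G$, or the set of their inverses.*

*Proof.* Take as elements the supports of the columns of the symbolic factor. Every positive-definite matrix with pattern $G$ is the sum of the outer products of its Cholesky columns, so it lies in $\mathcal K$ (compare [13]). Enlarging the model cannot increase $\kappa_*$.

**4. Lower bounds and the role of treewidth.** In this section $F(x)=Hx-b$ with $b$ given, so an evaluation is a product with $H$. Methods may be adaptive and randomized, and may use unlimited arithmetic.

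Let $c_0>0$ be the absolute constant of Theorem A.1. A method *solves* a class of matrices with $T$ evaluations if, for each $H$ in the class and each $b\ne0$, with probability at least $3/4$ it stops within $T$ evaluations and returns $x$ with

$$|x-x_*|_H<c_0|x_*|_H.$$

We use two standard facts about a $k\times k$ standard Gaussian matrix $X$. By the estimates for its extreme singular values [8], [10],

$$I\preceq k^{3/2}X^TX\preceq k^3I \tag{4.1}$$

with probability tending to one. If $X_1$ consists of $k-j$ of its columns, where $j\ge2$ and $k-j\ge2$, then [14, Props. 10.1 and 10.2]

$$\mathbb E|X_1|\le2\sqrt k,\qquad \mathbb E|X_1^\dagger|\le e\sqrt k/j. \tag{4.2}$$

We first show that the product $w\sqrt{\kappa_*}$ in (1.3) cannot be improved in the direct form.

THEOREM 4.1. *For every $w\ge3$ and $\kappa\ge C$ there are a dimension $n\le w\sqrt\kappa$ and at most $n$ elements of size $w$ with the following property. Solving the class of all $H$ with $I\preceq H\preceq n^3I$ and $\kappa_*\le\kappa$, in the direct form, requires at least $c\,w\sqrt\kappa$ evaluations.*

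*Proof.* Let $n=\lfloor c_1w\sqrt\kappa\rfloor$, with $c_1$ small and then $C$ large. Write $x=(u,z)$, where $z$ contains the last $w-1$ coordinates. The $i$th element selects $(u_i,z)$.

Let $X$ be an $n\times n$ standard Gaussian matrix, and let $X_1$ be its first $n-w+1$ columns. By (4.2) and Markov's inequality, the condition number of $X_1^TX_1$ is at most $(200en/(w-1))^2\le\kappa$ with probability at least $4/5$. Completing the square gives

$$x^TX^TXx=|X_1(u+Pz)|^2+z^T\Sigma z$$

for some matrix $P$ and some positive-definite $\Sigma$. Define $B$ by

$$x^TBx=\sigma_{\min}(X_1)^2\sum_i\big(u_i+(Pz)_i\big)^2+z^T\Sigma z.$$

Then $B\in\mathcal K$, and $B\preceq X^TX\preceq\kappa B$ on the event above.

By (4.1), $H=n^{3/2}X^TX$ belongs to the stated class with probability at least $1/2$. A method that solves the class thus succeeds on this random system with probability at least $3/8$. By Theorem A.1 it needs at least $\lfloor n/2\rfloor$ evaluations, which proves the theorem.

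One might hope to replace treewidth in Theorem 3.4 by the number of entries in a row. We show that this fails for every family of patterns that contains large enough grids as minors. The construction imposes known linear constraints by a large penalty, and places an arbitrary dense problem on their null space. Related minor arguments occur in the study of semidefinite completions [17].

LEMMA 4.2. *Let $x\mapsto(u,\zeta)$ be a linear bijection with $|x|\le\Lambda(|u|+|\zeta|)$, where $\Lambda\ge1$. Let $\phi$ be a quadratic form with $|\phi(x)|\le\Lambda|x|^2$. Suppose that $\phi(x)=\psi(u)\ge|u|^2$ when $\zeta=0$. If $0<\eta<1$ and $M=2\Lambda^6/\eta^2$, then*

$$1-\eta\le\frac{\phi(x)+M|\zeta|^2}{\psi(u)+M|\zeta|^2}\le1+\eta\qquad(x\ne0),$$

*and the denominator is at least $|x|^2/(2\Lambda^2)$.*

*Proof.* Split $x$ into the vectors corresponding to $(u,0)$ and $(0,\zeta)$. Then

$$|\phi(x)-\psi(u)|\le\Lambda^3\big(2|u||\zeta|+|\zeta|^2\big)\le\eta\big(|u|^2+M|\zeta|^2\big).$$

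The last assertion follows from $|x|^2\le2\Lambda^2(|u|^2+|\zeta|^2)$.

THEOREM 4.3. *There is an absolute constant $C_1$ with the following property. Let $G$ have $n$ vertices and a $d\times d$ grid minor, where $d\ge C$. Consider all $H$ with $I\preceq H\preceq n^{C_1}I$ such that $B\preceq H\preceq(1+1/n)B$ for some $B$ with pattern $G$. Solving this class requires at least $d/5$ evaluations.*

*Proof.* Let $k=\lfloor d/2\rfloor-1$ and $\eta=1/(10n)$. Let $H_0$ be any symmetric $k\times k$ matrix with $I\preceq H_0\preceq k^3I$. We embed $H_0$ in two stages.

Introduce variables $x_{ij}$ for $0\le i,j\le k$, and $z_{ij}$ for $0\le i,j<k$. Set $u_i=x_{i0}$ for $1\le i\le k$, and write $u_0=0$. Let $\zeta$ list all the quantities

$$x_{ii},\qquad z_{ij}-x_{ij}+x_{i+1,j},\qquad z_{ij}-x_{i,j+1}+x_{i+1,j+1}. \tag{4.3}$$

Subtracting the last two gives a mixed second difference of the array $x$. Summing these differences expresses $x_{ij}-x_{i0}-x_{0j}+x_{00}$ as a signed sum of $O(k^2)$ entries of $\zeta$. The case $i=j$ then determines $x_{0j}$. Consequently $x_{ij}$ equals $u_i-u_j$ plus a signed sum of $O(k^2)$ entries of $\zeta$, and (4.3) determines $z_{ij}$. Both sets of variables have $2k^2+2k+1$ members. Thus $(u,\zeta)$ is a system of coordinates, and the inverse map has polynomially bounded norm.

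We can write

$$u^TH_0u=\sum_{0\le j<i\le k}c_{ij}(u_i-u_j)^2,$$

where $c_{ij}=-(H_0)_{ij}$ for $j\ge1$, and $c_{i0}$ is the $i$th row sum. Apply Lemma 4.2 to the diagonal form $\phi=\sum c_{ij}x_{ij}^2$, with $\Lambda$ a fixed power of $n$. It shows that $\phi+M|\zeta|^2$ is within factors $1\pm\eta$ of $u^TH_0u+M|\zeta|^2$.

The form $\phi+M|\zeta|^2$ has the pattern $\Gamma$ in which $x_{ij}$ is joined to $x_{i+1,j}$, and $z_{ij}$ is joined to the four variables that accompany it in (4.3). The graph $\Gamma$ is a minor of the $d\times d$ grid, with branch sets

$$x_{ij}:\ \{(2i,2j),(2i+1,2j)\},\qquad z_{ij}:\ \{(2i+1,2j+1),(2i+2,2j+1)\}.$$

It is therefore a minor of $G$.

For the second stage, choose a rooted spanning tree in each branch set in $G$, and identify the variables of $\Gamma$ with the values at the roots. Let $\zeta'$ list the differences along tree edges and the values at unused vertices. The root values and $\zeta'$ are again coordinates, with polynomially bounded inverse.

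In $\phi+M|\zeta|^2$, replace each product of two distinct variables by the product along an edge of $G$ that joins their branch sets. The resulting form has pattern $G$ and is unchanged where $\zeta'=0$. The form $|\zeta'|^2$ also has pattern $G$. After multiplication by a fixed power of $n$, Lemma 4.2 applies a second time.

We obtain a form with pattern $G$ that is within factors $(1\pm\eta)^2$ of

$$x^THx=a_0\,u^TH_0u+a_1|\zeta|^2+a_2|\zeta'|^2. \tag{4.4}$$

The positive numbers $a_0,a_1,a_2$ do not depend on $H_0$. They are polynomially bounded and can be scaled so that $H\succeq I$. Since $((1+\eta)/(1-\eta))^2\le1+1/n$, the matrix $H$ belongs to the stated class for a suitable $C_1$.

By (4.4), one product with $H_0$ suffices to compute a product with $H$. Choose $b$ so that $b^Tx=a_0u_1$. The solution then has $\zeta=0$, $\zeta'=0$ and $u=H_0^{-1}e_1$. For any $x$, the relative $H_0$-norm error of its part $u$ is at most the relative $H$-norm error of $x$.

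Now take $H_0=k^{3/2}X^TX$. By (4.1) and Theorem A.1, at least $\lfloor k/2\rfloor\ge d/5$ evaluations are needed. This completes the proof.

THEOREM 4.4. *Let $G$ have $n$ vertices and treewidth $t\ge C$. Consider all $H$ with $I\preceq H\preceq n^{C_1}I$ such that $B\preceq H\preceq2B$ for some $B$ with pattern $G$. The least number $T(G)$ of evaluations with which this class can be solved satisfies*

$$c\,t^{1/10}\le T(G)\le C\,t\log^9n.$$

*If $G$ is planar, then $T(G)\ge c\,t$.*

*Proof.* The upper bound follows from Theorem 3.4 with $\varepsilon=1$ and $\beta=1/4$, followed by a bounded number of Chebyshev steps. By Chuzhoy and Tan [6], a graph without a $d\times d$ grid minor has treewidth at most $d^9$ times a polylogarithmic factor in $d$. By Robertson, Seymour and Thomas [23], a planar graph without one has treewidth at most $6d$. The lower bounds now follow from Theorem 4.3.

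For the five-point pattern on a square grid, with polynomial conditioning, there are thus three cases. If $H$ has the pattern exactly, five products suffice. If $H$ is within a constant factor of a sum of semidefinite edge matrices, as in diffusion problems, $O(\log^9n)$ products suffice. If $H$ is only within a factor two of some matrix with the pattern, the cost is of order $\sqrt n$, up to logarithms.

We do not know whether (1.3) can be attained for overlapping elements with $W$ required to lie in $\mathcal B$.

**Appendix: A lower bound for random linear systems.** Braverman, Hazan, Simchowitz and Woodworth [5] observed that adaptive products with a Wishart matrix leave a Wishart Schur complement, and derived lower bounds from this. We use their observation and follow the residual directly, which gives the constant-accuracy statement needed in § 4.

THEOREM A.1. *There is an absolute constant $c_0>0$ with the following property. Let $X$ be a $k\times k$ standard Gaussian matrix with $k\ge16$. Set $H=X^TX$ and $x_*=H^{-1}e_1$. Any method that uses fewer than $\lfloor k/2\rfloor$ products with $H$ returns an $x$ with $|x-x_*|_H\ge c_0|x_*|_H$, with probability at least $9/10$.*

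*Proof.* We may fix the method's own random choices. Let $T=\lfloor k/2\rfloor$. By orthogonalizing the queries and adding more, we may assume that they are orthonormal vectors $v_1,\dots,v_T$ whose span contains the output. Let $V_t$ be the span of the first $t$ queries, and let $x_t$ be the $H$-orthogonal projection of $x_*$ onto $V_t$. The residual $r_t=e_1-Hx_t$ lies in $V_t^\perp$ and is determined by the first $t$ products.

Let $\Sigma_t$ be the Schur complement of $H$ on $V_t^\perp$. The difference between $H$ and $\Sigma_t$, extended by zero, is also determined by those products. The next product therefore reveals exactly $\Sigma_tv_{t+1}$.

Call a matrix *Wishart of order $j$* if it is distributed as $X^TX$ for a $j\times j$ standard Gaussian $X$. We use the following facts [22, Thms. 3.2.10 and 3.2.12]. The first column of such a matrix $\Sigma$ is $(\xi,\sqrt\xi\,g)$, where $\xi\sim\chi_j^2$ and $g$ is standard Gaussian. The remaining Schur complement is Wishart of order $j-1$, and these three objects are independent. For a fixed $r\ne0$, we have $|r|^2/(r^T\Sigma^{-1}r)\sim\chi_1^2$.

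By induction and orthogonal invariance, $\Sigma_t$ is Wishart of order $j=k-t$ given the first $t$ products. Write $v=v_{t+1}$, and let $r_t^\perp$ be the part of $r_t$ orthogonal to $v$. One step of elimination gives

$$r_{t+1}=r_t-\frac{v^Tr_t}{v^T\Sigma_tv}\,\Sigma_tv=r_t^\perp-\frac{v^Tr_t}{\sqrt\xi}\,g, \tag{A.1}$$

where $g$ is standard Gaussian on $V_{t+1}^\perp$.

If $z\sim N(\mu,\sigma^2I)$ in dimension $q\ge5$, then

$$\mathbb E|z|^{-2}\le\big(|\mu|^2+(q-4)\sigma^2\big)^{-1}. \tag{A.2}$$

To see this, use Gaussian integration by parts, $\mathbb E(z-\mu)^Tf(z)=\sigma^2\,\mathbb E\operatorname{div}f(z)$. With $f(z)=z/|z|^4$, it gives $\mathbb E[\mu^Tz/|z|^4]\le\mathbb E|z|^{-2}$. With $f(z)=(z+\mu)/|z|^2$, it then gives

$$1-|\mu|^2\,\mathbb E|z|^{-2}=\sigma^2\,\mathbb E\Big[\frac{q-2}{|z|^2}-\frac{2\mu^Tz}{|z|^4}\Big]\ge(q-4)\sigma^2\,\mathbb E|z|^{-2},$$

which is (A.2).

Set $a=(v^Tr_t)^2/|r_t|^2$. Condition on the first $t$ products and on $\xi$, and apply (A.2) to (A.1) with $q=j-1$. By convexity of the reciprocal, the conditional mean of $|r_t|^2/|r_{t+1}|^2$ is at most

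$$\Big(1-a+a\,\frac{j-5}{\xi}\Big)^{-1}\le1-a+a\,\frac{\xi}{j-5}.$$

Averaging over $\xi$ gives at most $j/(j-5)$. Hence

$$\mathbb E|r_T|^{-2}\le\prod_{j=k-T+1}^{k}\frac j{j-5}=\prod_{i=0}^4\frac{k-i}{k-T-i}\le3^5.$$

Since the output $x$ lies in $V_T$,

$$\frac{|x-x_*|_H^2}{|x_*|_H^2}\ge\frac{r_T^T\Sigma_T^{-1}r_T}{e_1^TH^{-1}e_1}=|r_T|^2\,\frac{\xi'}{\xi''},$$

where each of $\xi'$ and $\xi''$ has the $\chi_1^2$ distribution. Each of $|r_T|^{-2}$, $1/\xi'$ and $\xi''$ is bounded by an absolute constant, except with probability at most $1/30$. A union bound proves the theorem.
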